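\documentclass[]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\jsim}{\mathit{sim}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Data Polishing with Tolerance:\\ When Does Polishing Leave Few Clusters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Data polishing, due to Uno et al., repeatedly joins two vertices exactly when the Jaccard similarity of their closed neighborhoods is at least $\theta$. It is meant to leave few clusters. We show that this can fail for every $\theta\in(0,1)$: some fixed points on $n$ vertices have $2^{\Omega(\sqrt n)}$ maximal cliques. We then obtain guarantees for all graphs by relaxing the rule only on {\em borderline pairs}, whose similarity is within an arbitrarily small constant $\gamma$ of $\theta$. For every $\theta$, two rounds, the first of which gives borderline pairs fractional weights, produce a union of core-periphery communities of total size $O(n)$. For $\theta\ge1/2$, an expected $O(n^2)$ unweighted rounds produce a graph in which each vertex lies in $O(1)$ maximal cliques. Finally, fixed points without borderline pairs have polynomially many maximal cliques. For these graphs, a linear bound holds for all $\gamma$ if and only if $\theta\ge\sqrt2-1$, and a constant bound per vertex if and only if $\theta\ge1/2$. Constants and the degree of the polynomial depend on $\theta$ and $\gamma$.
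\end{abstract}

\section{Introduction}

Maximal cliques are a natural model of small overlapping groups, but a noisy graph usually has far too many of them. Uno, Maegawa, Nakahara, Hamuro, Yoshinaka and Tatsuta~\cite{uno} proposed to change the graph before mining it. One round of their {\em data polishing} joins the pairs of vertices with similar neighborhoods and disconnects all other pairs. The round is repeated, and the maximal cliques of the result are reported as clusters. In their experiments, the number of maximal cliques fell by orders of magnitude.

The method rests on the belief that a polished graph has few clusters. Uno et al.\ proved a polynomial bound on the number of maximal cliques for the rule that asks for $k$ common neighbors, with $k$ fixed. They also observed that this rule behaves badly around hubs, and recommended a relative measure such as the Jaccard coefficient. For that rule they gave no bound, and we know of no later one.

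In this paper, we show that the belief is false for the exact rule, and that an arbitrarily small change of the rule gives guarantees for every input. Let $\theta$ be the threshold and fix a small $\gamma>0$. A {\em tolerant round} must join the pairs of similarity at least $\theta+\gamma$, and must disconnect the pairs of similarity below $\theta-\gamma$. It is free on the remaining {\em borderline} pairs. When there are no such pairs, it is the original round. Our results are as follows, with constants depending only on $\theta$ and $\gamma$.

\begin{itemize}
\item[1] For every $\theta$, exact polishing has fixed points with $2^{\Omega(\sqrt n)}$ maximal cliques (Theorem~\ref{exact}).
\item[2] For every $\theta$, two tolerant rounds turn any graph into a union of communities of total size $O(n)$ (Theorem~\ref{two}). A community is a clique together with some vertices adjacent to all of it. In particular, $O(n)$ cliques cover all edges. The first round gives fractional weights to borderline pairs; weights are unnecessary if every vertex is forced to have at least a large constant times $\log n$ neighbors after that round. One round is not enough.
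\item[3] For $\theta\ge1/2$, it suffices to perturb the threshold at random and to merge nearly identical vertices. After $O(n^2)$ such tolerant rounds in expectation, each vertex lies in $O(1)$ maximal cliques, whatever the input (Theorem~\ref{half}).
\item[4] A fixed point without borderline pairs has $n^{O(1)}$ maximal cliques. It has $O(n)$ if $\theta\ge\sqrt2-1$, and $O(1)$ through each vertex if $\theta\ge1/2$. Both thresholds are sharp (Theorems~\ref{poly}--\ref{sharp}). No tolerant round can change such a graph, so $1/2$ is also optimal in item 3.
\end{itemize}

The common tool is that, on any given set of vertices, the similarity functions $\jsim(v,\cdot)$ have boundedly many shapes up to a small average error. An exact threshold can amplify this error without limit. A tolerant round can pass the bounded number of shapes on to the new neighborhoods, and the next round turns them into clusters.

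Section 2 fixes the notation. Section 3 gives the counterexamples and the common tool. Sections 4 and 5 present the two algorithms, and Section 6 counts maximal cliques in the absence of borderline pairs. Section 7 discusses limitations, and Section 8 concludes.

\subsection{Related Works}

The fixed points of the rule with $k$ common neighbors are $k$-closed in the sense of Fox et al.~\cite{fox}. Their bound of $O(n^{2-2^{1-k}})$ maximal cliques, for fixed $k$, improves the $O(n^k)$ of~\cite{uno}. It does not help for the Jaccard rule, under which non-adjacent vertices can have linearly many common neighbors.

Deleting edges of low Jaccard similarity is used for sparsification by Satuluri et al.~\cite{sat}. Gupta, Roughgarden and Seshadhri~\cite{grs} use it to find disjoint dense clusters that hold a constant fraction of the triangles of a triangle-dense graph. Alon et al.~\cite{alon} leave the graph unchanged and cover its maximal cliques by quasi-polynomially many dense sets. None of these works analyzes a process that also adds edges.

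Several of our tools are known. The probabilistic meaning of the Jaccard coefficient is due to Broder~\cite{broder}. Lemma~\ref{sample} is a standard Rademacher estimate~\cite{ssbd}, and we use it in the manner of the $\eps$-nets of Haussler and Welzl~\cite{hw}. Lemma~\ref{types} is a local analogue of the compactness of the similarity metric of Lov\'asz and Szegedy~\cite{ls}. Lemma~\ref{sun} is an approximate form of the sunflower lemma~\cite{er}. Counting maximal cliques as intersections of few neighborhoods follows Ne\v{s}et\v{r}il et al.~\cite{nes}.

\section{Preliminary}

Let $G=(V,E)$ have $n$ vertices. We regard each vertex as adjacent to itself. The closed neighborhood of $u$ is $N[u]$, and its {\em degree} is $d(u)=|N[u]|$. The set of vertices within $j$ steps of $u$ is $N^j[u]$. Vertices with the same closed neighborhood are {\em twins}. Every maximal clique is a union of twin classes. Distinct maximal cliques of an induced subgraph extend to distinct maximal cliques of $G$.

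The {\em similarity} of $u$ and $v$ is
\[
\jsim(u,v)=\frac{|N[u]\cap N[v]|}{|N[u]\cup N[v]|}.
\]
If $\jsim(u,v)\ge\alpha$, then $|N[u]\cap N[v]|\ge\alpha\max\{d(u),d(v)\}$, so the two degrees differ by a factor of at most $1/\alpha$. In a uniformly random order of $V$, the sets $N[u]$ and $N[v]$ have the same first element with probability $\jsim(u,v)$~\cite{broder}. Hence $1-\jsim$ satisfies the triangle inequality, and there are unit vectors $x_u$ with $\langle x_u,x_v\rangle=\jsim(u,v)$.

The graph $P^\alpha(G)$ joins the pairs of similarity at least $\alpha$. We fix $\theta\in(0,1)$ and $0<\gamma<\min\{\theta,1-\theta\}$. Hidden constants may depend on both. A graph is {\em polished} if $P^\theta(G)=G$. A pair is {\em borderline} if $\theta-\gamma\le\jsim(u,v)<\theta+\gamma$. A {\em tolerant round} replaces $G$ by any $G'$ with
\[
P^{\theta+\gamma}(G)\subseteq G'\subseteq P^{\theta-\gamma}(G).
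\]
Let $\psi$ be the function that is $0$ up to $\theta-\gamma$, is $1$ from $\theta+\gamma$ on, and is linear in between. It is $1/(2\gamma)$-Lipschitz.

A {\em community} is a pair $(A,K)$ with $\emptyset\ne A\subseteq K\subseteq V$. Its {\em core} is $A$, its {\em size} is $|K|$, and its edges are the pairs with one end in $A$ and the other in $K$. A graph is a {\em union of communities} if its edge set is exactly the union of their edge sets. If their total size is $S$, the edges are covered by at most $S$ cliques, namely the sets $A\cup\{v\}$ with $v\in K$.

\section{Data Polishing with Tolerance}

We first show that exact polishing guarantees neither few maximal cliques nor a short description by communities, however long it is run.

\begin{theorem}\label{exact}
For every $\theta\in(0,1)$, there are arbitrarily large polished graphs that have $2^{\Omega(\sqrt n)}$ maximal cliques, and for which every representation as a union of communities has total size $\Omega(n^{3/2})$.
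\end{theorem}

\begin{proof}
Fix $p$ with $\frac{\theta}{1+\theta}<p<\min\{\frac12,\frac{2\theta}{1+\theta}\}$. Let $q$ be a large prime, $g=\lfloor pq\rfloor$ and $m=\lfloor g/4\rfloor$. Choose $g$ nonzero slopes in $\mathbb{F}_q$ that include $\pm1,\dots,\pm2m$. Join two points of $\mathbb{F}_q^2$ if the line through them has a chosen slope. This is a classical net graph. Every point has degree $d=g(q-1)+1$. The closed neighborhoods of two distinct points share $a=q+(g-1)(g-2)$ vertices if the points are adjacent, and $g(g-1)\le a-1$ vertices otherwise.

Add $x$ vertices adjacent to everything. Adjacent points now have similarity $f(x)=(a+x)/(2d-a+x)$, and non-adjacent points have similarity at most $f(x-1)$. The function $f$ increases to $1$, and $f(0)\to p/(2-p)<\theta$ as $q\to\infty$. Take the least integer $x$ with $f(x)\ge\theta$. Then polishing changes no pair of points, and
\[
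\frac{x}{q^2}\to y=\frac{2\theta p-(1+\theta)p^2}{1-\theta}.
\]
The similarity of a point and an added vertex tends to $(p+y)/(1+y)$. This exceeds $\theta$, because
\[
p+y-\theta(1+y)=(1-p)\bigl((1+\theta)p-\theta\bigr)>0.
\]
The added vertices are twins. Thus the graph is polished, and $n=\Theta(q^2)$.

The line through $(i,i^2)$ and $(j,j^2)$ has slope $i+j$. Hence the points $(i,i^2)$ with $1\le|i|\le m$ induce a complete graph minus a perfect matching, which has $2^m$ maximal cliques.

Consider the adjacency matrix of the points, with ones on the diagonal. Its eigenvectors are the characters of $\mathbb{F}_q^2$. A nontrivial character is trivial on exactly one line through the origin, so its eigenvalue is $1-g$ or $q+1-g$. For a community $(A,K)$ restricted to the points, it follows that
\[
|A||K|\le \frac{d}{q^2}|A||K|+q\sqrt{|A||K|}.
\]
Since $d\le q^2/2$, the community covers at most $|A||K|\le2q|K|$ edges between points. There are $\Theta(q^4)$ such edges, so the total size is $\Omega(q^3)$. \qed
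\end{proof}

Tolerance alone does not help if we run only one round.

\begin{property}\label{one}
For every $\theta$ and all sufficiently small $\gamma$, there are arbitrarily large graphs for which every outcome of one tolerant round has $2^{\Omega(n)}$ maximal cliques and needs communities of total size $\Omega(n\log n)$.
\end{property}

\begin{proof}
Take $y$ slightly below $\theta/(1-\theta)$, so that $\frac{y}{y+1}<\theta<\frac{y+1/4}{y+3/4}$. The vertices are the $m=2^r$ points of $\mathbb{F}_2^r$, a set $Y$ of $\lfloor ym\rfloor$ further vertices, and one vertex for each affine hyperplane. Join each hyperplane to its points and to $Y$. The similarity of two hyperplanes tends to the first fraction if they are complementary, and to the second otherwise. After any tolerant round, the hyperplanes therefore induce a complete graph minus a perfect matching $\{u_iv_i\}_{i<m}$. This gives $2^{m-1}$ maximal cliques.

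For the total size we use a set-pair argument in the style of Bollob\'as~\cite{bol}. Give each community $(A,K)$ two tokens. Put the first in $S(v)$ if $v\in A$, and in $S'(v)$ if $v\in K$. Put the second in $S(v)$ if $v\in K$, and in $S'(v)$ if $v\in A$. Then $S(u_i)\cap S'(v_j)=\emptyset$ exactly when $i=j$. Color the tokens red or blue at random. The events ``$S(u_i)$ is red and $S'(v_i)$ is blue'' are disjoint, so $\sum_i2^{-|S(u_i)|-|S'(v_i)|}\le1$. By convexity, the total size is at least $\frac12(m-1)\log_2(m-1)$. \qed
\end{proof}

The positive results rely on the next two lemmas, which hold for every graph.

\begin{lemma}\label{sample}
Let $f_1,f_2$ be $\Lambda$-Lipschitz functions and let $h$ be $1$-Lipschitz. Put
\[
F_{vy}(z)=h\bigl(f_1(\jsim(v,z))+f_2(\jsim(y,z))\bigr).
\]
Let $R$ contain each element of $U\subseteq V$ independently with probability $p$. Then
\[
\E\max_{v,y\in V}\Bigl(p\sum_{z\in U}F_{vy}(z)-\sum_{z\in R}F_{vy}(z)\Bigr)\le4\Lambda\sqrt{p|U|}.
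\]
\end{lemma}

\begin{proof}
The first term in the bracket is the expected sum over an independent copy of $R$. By Jensen's inequality and the symmetry between the two copies, the left side is at most $2\,\E\max_{v,y}\sum_{z\in R}\sigma_zF_{vy}(z)$, where the $\sigma_z$ are independent uniform signs.

The contraction lemma~\cite[Lemma 26.9]{ssbd} states that, for a finite set of real vectors $a$ and an $L$-Lipschitz function $\phi$,
\[
\E\max_a\sum_z\sigma_z\phi(a_z)\le L\,\E\max_a\sum_z\sigma_za_z.
\]
Apply it to $h$, split the sum in two, and apply it to $f_1$ and $f_2$. This gives the bound
\[
4\Lambda\,\E\max_v\Bigl\langle x_v,\sum_{z\in R}\sigma_zx_z\Bigr\rangle\le4\Lambda\,\E\Bigl\|\sum_{z\in R}\sigma_zx_z\Bigr\|\le4\Lambda\sqrt{p|U|}.
\]
\qed
\end{proof}

In both of our applications $F_{vv}=0$. The maximum is then nonnegative, and Markov's inequality applies to it.

\begin{lemma}\label{types}
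For every $\eps>0$ there is $M(\eps)$ with the following property. For every graph and every $U\subseteq V$, we can partition $V$, in expected polynomial time, into at most $M(\eps)$ parts so that any $v,y$ in the same part satisfy
\[
\sum_{z\in U}|\jsim(v,z)-\jsim(y,z)|\le\eps|U|.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil(32/\eps)^2\rceil$ and $F_{vy}(z)=|\jsim(v,z)-\jsim(y,z)|$. We choose $R\subseteq U$ with $|R|\le4k$, and classify each $v$ by the values $\lfloor8\,\jsim(v,z)/\eps\rfloor$ for $z\in R$. There are at most $(8/\eps+1)^{4k}$ parts.

If $|U|\le k$, then $R=U$ works. Otherwise, sample $R$ with $p=k/|U|$. By Lemma~\ref{sample} and Markov's inequality, with probability at least $1/2$ we have $|R|\le4k$ and the maximum in that lemma is at most $16\sqrt k$. We resample until this holds. For $v,y$ in the same part,
\[
p\sum_{z\in U}F_{vy}(z)\le4k\cdot\frac{\eps}{8}+16\sqrt k\le\eps k=p\,\eps|U|.
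\]
\qed
\end{proof}

\section{Algorithm for Arbitrary Thresholds}

Our first algorithm postpones the decision on borderline pairs by giving them weights. Define
\[
W(u,z)=\psi(\jsim(u,z)),\qquad w(u)=\sum_zW(u,z),\qquad I(u,v)=\sum_zW(u,z)W(v,z).
\]
The weighted graph $W$ agrees with $P^\theta(G)$ on all pairs that are not borderline. For $u\ne v$, its similarity is
\[
\jsim_W(u,v)=\frac{I(u,v)}{w(u)+w(v)-I(u,v)},
\]
which is the usual one when all weights are $0$ or $1$. Call a pair {\em required} if $\jsim_W\ge\theta+\gamma$, and {\em allowed} if $\jsim_W\ge\theta-\gamma$. A tolerant round applied to $W$ must join all required pairs and only allowed pairs.

\begin{theorem}\label{two}
For every $\theta$, $\gamma$ and graph $G$, we can compute in expected polynomial time a family of communities of total size $O(n)$ whose union contains all required pairs and only allowed pairs.
\end{theorem}

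Put $\eps=\gamma/40$, $\Lambda=1/(2\gamma\eps)$ and $k=64\Lambda^2/\eps^3$. For $j=1,2,3$, let
\[
L_j(u)=\{z\mid W(u,z)\ge j\eps\}.
\]
The {\em scale} of a required pair $uv$ is the power of two $s$ with $s/2<\max\{w(u),w(v)\}\le s$. Both ends then have $|L_j|\le s/\eps$. A set $T$ is an {\em anchor} for this pair if every vertex $y$ with $T\subseteq L_2(y)$ satisfies
\[
\bigl|\bigl(L_3(u)\cap L_3(v)\bigr)\setminus L_1(y)\bigr|\le\eps s.
\]
Informally, a vertex adjacent to all of $T$ is adjacent to nearly all common neighbors of $u$ and $v$. This condition can be tested in polynomial time.

\begin{tabbing}
{\bf Algorithm} TwoRoundPolishing ($G$:graph, $\theta,\gamma$)\\
1. \= compute $W$ and the required pairs\\
2. \> {\bf for each} scale $s$, {\bf while} a required pair of scale $s$ is unassigned {\bf do}\\
3. \> \ \ \ start a new trial: put each vertex in $R$ with probability $p=\min\{1,k/s\}$\\
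4. \> \ \ \ {\bf for each} unassigned required pair $uv$ of scale $s$ {\bf do}\\
5. \> \ \ \ \ \ \ $T:=R\cap L_2(u)\cap L_2(v)$\\
6. \> \ \ \ \ \ \ {\bf if} $T$ is an anchor for $uv$ {\bf then} assign $uv$ to group $T$ of this trial\\
7. \> {\bf for each} group, {\bf output} the communities given by Lemma~\ref{cover}
\end{tabbing}

The random choices in step 3 are independent. A vertex {\em belongs} to a group if it is an end of a pair assigned to that group.

\begin{lemma}\label{groups}
The expected number of trials is polynomial, and each vertex belongs to $O(1)$ groups in expectation.
\end{lemma}

\begin{proof}
A required pair satisfies $\min\{w(u),w(v)\}\ge I(u,v)\ge\theta\max\{w(u),w(v)\}$. Hence the pairs at a vertex $u$ have scales in $[w(u),2w(u)/\theta)$, and there are $O(1)$ of these. Fix one such scale $s$. We claim that, with probability at least $1/2$, a trial assigns all remaining pairs at $u$ simultaneously.

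If $p=1$, then $T\supseteq L_3(u)\cap L_3(v)$, so $T$ is an anchor. Suppose that $p=k/s$. We apply Lemma~\ref{sample} with $U=L_3(u)$ and $h(t)=\max\{0,t-1\}$. Let $f_1$ be $0$ where $\psi\le2\eps$ and $1$ where $\psi\ge3\eps$. Let $f_2$ be $1$ where $\psi\le\eps$ and $0$ where $\psi\ge2\eps$. Both are interpolated linearly, so they are $\Lambda$-Lipschitz. Then $F_{vy}\ge0$ everywhere, $F_{vy}=1$ on $L_3(v)\setminus L_1(y)$, and $F_{vy}=0$ outside $L_2(v)\setminus L_2(y)$.

Suppose that $T$ is not an anchor for some pair $uv$, as witnessed by $y$. Then $p\sum_{z\in U}F_{vy}(z)>\eps k$. On the other hand, $R\cap U\cap L_2(v)\subseteq T\subseteq L_2(y)$, so $F_{vy}$ vanishes on $R\cap U$. Thus the maximum in Lemma~\ref{sample} exceeds $\eps k$. Since $p|U|\le k/\eps$, this has probability at most $4\Lambda\sqrt{k/\eps}/(\eps k)=1/2$. The claim follows.

So $u$ takes part in at most two trials of this scale in expectation, which also bounds the number of trials. In one trial, the groups of $u$ are indexed by subsets of $R\cap L_2(u)$. Whatever happened earlier, their expected number is at most $(1+p)^{|L_2(u)|}\le e^{k/\eps}$. \qed
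\end{proof}

\begin{lemma}\label{cover}
The pairs of a group can be covered, in expected polynomial time, by communities that contain only allowed pairs and only vertices of the group, and that use each vertex $O(1)$ times.
\end{lemma}

\begin{proof}
Let the group have scale $s$ and index $T$. Take any vertex $y$ of the group, and put $U=L_1(y)$. Then $|U|\le s/\eps$ and $T\subseteq L_2(y)$. Let $uv$ be a pair of the group. Since $T$ is an anchor for it,
\begin{equation}\label{outside}
\sum_{z\notin U}W(u,z)W(v,z)\le\eps s+3\eps w(u)+3\eps w(v)\le7\eps s.
\end{equation}

Put $\beta_\pm=(\theta\pm\gamma)/(1+\theta\pm\gamma)$. A pair is required if $I(u,v)\ge\beta_+(w(u)+w(v))$, and allowed if the same holds with $\beta_-$. We have $\beta_-<1/2$ and $\beta_+-\beta_-\ge\gamma/2$. For vertices $a,b$, possibly equal, define
\[
Q(a,b)=\sum_{z\in U}W(a,z)W(b,z)-\beta_-\bigl(w(a)+w(b)\bigr).
\]
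Distinct vertices with $Q(a,b)\ge0$ form an allowed pair. By (\ref{outside}), each pair $uv$ of the group satisfies
\[
Q(u,v)\ge\frac\gamma2\cdot\frac s2-7\eps s=3\eps s.
\]
Moreover,
\[
Q(u,u)+Q(v,v)-2Q(u,v)=\sum_{z\in U}\bigl(W(u,z)-W(v,z)\bigr)^2\ge0.
\]
We may therefore name the ends of each pair so that $Q(u,u)\ge3\eps s$ as well.

Apply Lemma~\ref{types} to $U$ with parameter $2\gamma\eps^2$, and refine the parts by the value of $\lfloor w(a)/(\eps s)\rfloor$. This splits the vertices of the group into $O(1)$ {\em types}. Vertices $a,a'$ of the same type satisfy
\[
\sum_{z\in U}|W(a,z)-W(a',z)|\le\eps s,\qquad|w(a)-w(a')|\le\eps s.
\]
Replacing one argument of $Q$ by a vertex of the same type thus changes $Q$ by at most $3\eps s/2$.

For a pair $uv$ of the group, let $A$ be the type of $u$ and $B$ the type of $v$. Then $Q(a,b)\ge0$ for all $a\in A$ and $b\in A\cup B$. So the community $(A,A\cup B)$ covers $uv$ and contains only allowed pairs. We output it once for each ordered pair of types that arises. \qed
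\end{proof}

\noindent{\em Proof of Theorem~\ref{two}.}
By Lemmas~\ref{groups} and~\ref{cover}, the output contains all required pairs and only allowed pairs, and its expected total size is at most a constant times $n$. We repeat the algorithm until the total size is at most twice this bound. \qed

\medskip
In two situations the weights can be dispensed with.

\begin{corollary}\label{unweighted}
(a) If neither $G$ nor $P^\theta(G)$ has a borderline pair, then $P^\theta(P^\theta(G))$ is a union of communities of total size $O(n)$.

(b) There is a constant $c$ such that, if $P^{\theta+\gamma}(G)$ has minimum degree at least $c\log n$, then two unweighted tolerant rounds can turn $G$ into a union of communities of total size $O(n)$.
\end{corollary}

\begin{proof}
In (a), $W$ is the graph $P^\theta(G)$, and the required and allowed pairs coincide.

For (b), apply Theorem~\ref{two} with $\gamma/2$ in place of $\gamma$, and let $H$ be the union of the communities. Form $G'$ by keeping each pair $uv$ independently with probability $W(u,v)$. This is a tolerant round. Each degree in $G'$ is a sum of independent indicators with mean $w(u)\ge c\log n$. Each $|N[u]\cap N[v]|$, apart from the two terms for $u$ and $v$, is such a sum with mean within $2$ of $I(u,v)$. For large $c$, the Chernoff bound and a union bound show that, with high probability, all similarities in $G'$ are within $\gamma/2$ of $\jsim_W$. Then passing from $G'$ to $H$ is a tolerant round. \qed
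\end{proof}

\section{Algorithm for Thresholds at Least One Half}

For $\theta\ge1/2$, a simpler algorithm without weights bounds the number of all maximal cliques. Put $\eta=\gamma/3$, $\rho=\eta/4$ and $M=M(\eta^9/8)$. Two vertices are {\em close} if their similarity is at least $1-\rho$.

\begin{tabbing}
{\bf Algorithm} MergingPolishing ($G$:graph, $\theta,\gamma$)\\
1. \= {\bf while} some closed neighborhood meets more than $M$ twin classes {\bf do}\\
2. \> \ \ \ choose a maximal set of {\em centers}, no two of which are close\\
3. \> \ \ \ {\bf for each} $u\in V$, let $c(u)$ be the first center close to $u$\\
4. \> \ \ \ choose $\alpha$ uniformly from $[\theta+\eta,\theta+2\eta]$\\
5. \> \ \ \ $E:=\{uv\mid\jsim(c(u),c(v))\ge\alpha\}$\\
6. \> {\bf output} $G=(V,E)$
\end{tabbing}

\begin{theorem}\label{half}
Let $\theta\ge1/2$. On every graph, MergingPolishing performs only tolerant rounds, and stops after at most $4n^2$ rounds in expectation. Each vertex of its output lies in at most $2^M$ maximal cliques.
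\end{theorem}

\begin{proof}
The last statement follows from the stopping rule. By the triangle inequality, $\jsim(c(u),c(v))$ is within $2\rho=\eta/2$ of $\jsim(u,v)$. Hence each round $G\to G'$ is tolerant, and each edge of $G'$ has similarity at least $(1+\eta)/2$ in $G$.

Let $\Phi(G)\le n^2$ be the number of twin classes plus the number of pairs of distinct vertices within two steps of each other. Neither term can increase:

\begin{itemize}
\item Twins have the same center, and vertices with the same center become twins. If $G$ has two close vertices that are not twins, one of their classes contains no center, and the number of classes drops.
\item Two vertices within two steps in $G'$ have similarity at least $\eta$ in $G$, by the triangle inequality. In particular, they are within two steps in $G$. Call $G$ {\em tight} if all pairs within two steps have similarity at least $\eta$. If $G$ is not tight, the number of such pairs drops.
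\end{itemize}

It suffices to show that, whenever the condition of step 1 holds, two further rounds decrease $\Phi$ with probability at least $1/2$. We may assume that $G$ is tight and that all close pairs are twins. Then $G'=P^\alpha(G)$.

We first bound the growth of a tight graph. For any vertex $v$, each vertex of $N^2[v]$ has at least $\eta d(v)$ neighbors in $N[v]$, and has degree between $\eta d(v)$ and $d(v)/\eta$. Summing the degrees over $N[v]$ gives
\begin{equation}\label{ball}
|N^2[v]|\le d(v)/\eta^2.
\end{equation}
Each $z\in N^3[v]$ is within two steps of some $b\in N[v]$. So $z$ has at least $\eta d(b)\ge\eta^2d(v)$ neighbors in $N[b]\subseteq N^2[v]$. The degrees in $N^2[v]$ sum to at most $d(v)^2/\eta^3$, and thus $|N^3[v]|\le d(v)/\eta^5$.

Now let $N[u]$ meet more than $M$ twin classes, and put $U=N^3[u]$. By Lemma~\ref{types}, there are $b,b'\in N[u]$ that are not twins and satisfy
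\[
\sum_{z\in U}|\jsim(b,z)-\jsim(b',z)|\le\frac{\eta^9}{8}|U|\le\frac{\eta^4}{8}d(u).
\]
Their neighborhoods in $G'$ lie in $U$. A vertex $z$ is adjacent to exactly one of them only if $\alpha$ falls between $\jsim(b,z)$ and $\jsim(b',z)$. The expected number of such $z$ is therefore at most $\eta^3d(u)/8$. With probability at least $1/2$, it is at most $\rho\eta^2d(u)$. We assume this event.

If $\Phi(G')<\Phi(G)$, or if $G'$ is not tight, we are done. Otherwise, $b$ and $b'$ are not twins in $G'$, and $N^2[b]$ is the same in both graphs and contains $N[u]$. Applying (\ref{ball}) to $G'$, the degree of $b$ in $G'$ is at least $\eta^2d(u)$. Hence $b$ and $b'$ are close in $G'$, and the next round decreases $\Phi$. \qed
\end{proof}

\section{Maximal Cliques in Rigid Graphs}

We call a polished graph {\em $\gamma$-rigid} if it has no borderline pair. These are exactly the graphs that no tolerant round can change. They are also recovered from noise. If each $N[u]$ is altered in at most $\gamma d(u)/4$ vertices, all similarities move by at most $\gamma/2$, and one exact round restores the graph.

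The following lemma shows that, after a round without borderline pairs, any large set of neighborhoods of comparable size contains an approximate sunflower.

\begin{lemma}\label{sun}
For every $r\ge2$ there is $t=t(r,\theta,\gamma)$ with the following property. Let $G=P^\theta(G_0)$, where $G_0$ has no borderline pair. Among any $t$ vertices of $G$ with degrees in an interval $[\theta D,D/\theta]$, there are $b_1,\dots,b_r$ such that
\[
|d(b_i)-s|\le s/r,\qquad|N[b_i]\,\triangle\,(C\cup Y_i)|\le s/r\qquad(1\le i\le r)
\]
for some number $s$ and some pairwise disjoint sets $C,Y_1,\dots,Y_r$.
\end{lemma}

\begin{proof}
By the pigeonhole principle, we may assume that all the degrees lie in $[(1-1/r)s,s]$. Put $\delta=1/(6r^2)$. Adjacency in $G$ is given by $\psi$ of the similarity in $G_0$. So Lemma~\ref{types}, applied to $G_0$ and any $U$, gives $M(2\gamma\delta)$ parts within which the sets $N[v]\cap U$ differ in at most $\delta|U|$ elements.

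Choose a vertex $v_1$, partition the others with $U=N[v_1]$, and keep the largest part. Choose $v_2$ from it, and continue. For large $t$, this yields $v_1,\dots,v_{L+1}$ with $L=r(1/\delta+1)$. Put $C_i=N[v_i]\cap N[v_{i+1}]$. For $i<j$ we have
\[
|(N[v_i]\cap N[v_j])\,\triangle\,C_i|\le\delta s.
\]
Using this for $j$ and $j+1$ gives $|C_i\setminus C_j|\le2\delta s$ when $i<j\le L$.

There are $r$ indices $i\le L$ whose values $|C_i|$ differ by at most $\delta s$. For two of them, $|C_i\triangle C_j|\le5\delta s$. Let $b_1,\dots,b_r$ be the corresponding vertices, and let $C$ be the first of these sets. Then $N[b_i]\cap N[b_j]$ differs from $C$ in at most $6\delta s=s/r^2$ elements for all $i\ne j$. Take $Y_i=N[b_i]\setminus(C\cup\bigcup_{j\ne i}N[b_j])$. \qed
\end{proof}

Below, $o(1)$ denotes a quantity that tends to $0$ as $r\to\infty$, uniformly over all graphs. For the sunflower of Lemma~\ref{sun} and any vertex $v$, put
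\[
\lambda(v)=\frac{|N[v]\cap C|}{d(v)+s-|N[v]\cap C|}.
\]
The sets $Y_i$ are disjoint, so at most $\sqrt r$ of them contain more than $d(v)/\sqrt r$ neighbors of $v$. Therefore
\begin{align}
\jsim(v,b_i)&\ge\lambda(v)-o(1)\quad\text{for all }i,\label{low}\\
\jsim(v,b_i)&\le\lambda(v)+o(1)\quad\text{for all but at most }\sqrt r\text{ indices }i.\label{up}
\end{align}

\begin{theorem}\label{poly}
If neither $G_0$ nor $G=P^\theta(G_0)$ has a borderline pair, then $H=P^\theta(G)$ has at most $n^t$ maximal cliques, where $t$ depends only on $\theta$ and $\gamma$. In particular, this bound holds for $\gamma$-rigid graphs.
\end{theorem}

\begin{proof}
Take $r$ large, and $t$ from Lemma~\ref{sun}. Every similarity in $G$ is at least $\theta+\gamma$ or below $\theta-\gamma$. By (\ref{low}) and (\ref{up}), each vertex is thus adjacent in $H$ either to all members of a sunflower or to at most $\sqrt r$ of them.

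A maximal clique $K$ of $H$ equals $\bigcap_{a\in K}N_H[a]$. Let $A\subseteq K$ be a minimal nonempty subset with the same intersection. The degrees in $G$ of the vertices of $K$ differ by a factor of at most $1/\theta$. If $|A|\ge t$, then $A$ contains a sunflower $b_1,\dots,b_r$. By minimality, some vertex is adjacent in $H$ to $b_2,\dots,b_r$ but not to $b_1$, a contradiction. Hence $K$ is determined by fewer than $t$ vertices. \qed
\end{proof}

In a rigid graph, the sets $Y_i$ must be large enough to keep their own edges to the $b_i$. This leaves little room for $C$, and gives the two thresholds.

\begin{theorem}\label{linear}
Let $G$ be $\gamma$-rigid. If $\theta\ge1/2$, each vertex lies in $O(1)$ maximal cliques. If $\theta\ge\sqrt2-1$, then $G$ has $O(n)$ maximal cliques.
\end{theorem}

\begin{proof}
Take $r$ large, and $t$ from Lemma~\ref{sun}. Suppose that $N[u]$ contains $t$ vertices no two of which are twins. Their degrees lie in $[\theta d(u),d(u)/\theta]$, so they include a sunflower $b_1,\dots,b_r$. Put $\kappa=|C|/s$. Then $|Y_i|=(1-\kappa+o(1))s$.

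Some vertex is adjacent to exactly one of $b_1$ and $b_2$. Rigidity and the triangle inequality give $\jsim(b_1,b_2)\le1-2\gamma$. Since $\jsim(b_1,b_2)=\kappa/(2-\kappa)+o(1)$, we obtain $1-\kappa\ge\gamma-o(1)$. Hence $Y=\bigcup_i(Y_i\cap N[b_i])$ has at least $r\gamma s/2$ vertices.

The set $C\cap N[b_1]$ has $O(s)$ vertices, each of degree at most $d(b_1)/\theta=O(s)$. So some $v\in Y$, say $v\in Y_i\cap N[b_i]$, has $O(s/r)$ neighbors in this set. Since $|C\setminus N[b_1]|\le s/r$, it has $O(s/r)$ neighbors in $C$. As $v$ is adjacent to $b_i$,
\[
\theta+\gamma\le\jsim(v,b_i)\le1-\kappa+o(1).
\]
Thus $\kappa\le1-\theta$. On the other hand, $u$ is adjacent to every $b_i$, so (\ref{up}) gives
\begin{equation}\label{center}
\theta+\gamma\le\lambda(u)+o(1).
\end{equation}

If $\theta\ge1/2$, then $\lambda(u)\le\kappa\le\theta$, which contradicts (\ref{center}). Hence each closed neighborhood meets fewer than $t$ twin classes, and each vertex lies in at most $2^t$ maximal cliques.

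If $\theta\ge\sqrt2-1$, suppose in addition that the $t$ vertices have degree at most $d(u)$. Then $d(u)\ge(1-o(1))s$, and
\[
\lambda(u)\le\frac{\kappa}{2-\kappa}+o(1)\le\frac{1-\theta}{1+\theta}+o(1)\le\theta+o(1).
\]
This again contradicts (\ref{center}). So the neighbors of $u$ of degree at most $d(u)$ form fewer than $t$ twin classes. Charging each maximal clique to a member of maximum degree gives the bound $2^tn$. \qed
\end{proof}

Neither threshold can be lowered.

\begin{theorem}\label{sharp}
(a) For every $\theta<1/2$, there are $\gamma>0$ and arbitrarily large $\gamma$-rigid graphs in which some vertex lies in $\Omega(\sqrt n)$ maximal cliques.

(b) For every $\theta<\sqrt2-1$ and every fixed $k\ge1$, there are arbitrarily large $\gamma$-rigid graphs with $\Omega\bigl(n^{\binom{2k}{k}/4}\bigr)$ maximal cliques, where $\gamma=c_\theta/k$ for a constant $c_\theta>0$.
\end{theorem}

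\begin{proof}
Both examples have the following form, with parameters $\pi>0$ and $\xi>0$. Take a clique $C$ of $h$ vertices, and a set $X$ of at most $\xi h$ vertices that are adjacent to all of $C$. The set $X$ is partitioned into cliques called {\em teams}, and further edges may join different teams. Each team is completely joined to its own new clique of $(\pi+O(\xi))h$ vertices, called its {\em petal}. There are no other edges. Up to an error $O(\xi)$, the similarities are as follows.
\[
\begin{array}{|l|c|}\hline
\text{pair}&\text{similarity}\\\hline
\text{inside $C$, a team, or a petal}&1\\
\text{between $C$ and $X$}&1/(1+\pi)\\
\text{between a team and its petal}&\pi/(1+\pi)\\
\text{between different teams}&1/(1+2\pi)\\
\text{all other pairs (non-adjacent)}&0\\\hline
\end{array}
\]
In both cases $\pi$ depends only on $\theta$, and we take $\xi$ small in terms of $\theta$.

(a) Choose $\pi$ with $\max\{1,\frac{1-\theta}{2\theta}\}<\pi<\frac{1-\theta}{\theta}$. The second and third entries exceed $\theta$, and the fourth is below $\theta$. Let $X$ be an independent set of $\lfloor\xi h\rfloor$ one-vertex teams. The graph is rigid for some $\gamma>0$ independent of $h$, and $n=\Theta(h^2)$. Each set $C\cup\{v\}$ with $v\in X$ is a maximal clique.

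(b) Choose $\pi=\frac{1-\theta}{2\theta}$. The second entry is $\frac{2\theta}{1+\theta}>\theta$, and the third is $\frac{1-\theta}{1+\theta}>\theta$. The fourth equals $\theta$, so the pairs from different teams are decided by the structure of $X$.

Let $m$ be large. The set $X$ contains $\ell=m\binom{2k}{k}$ {\em light} vertices $(S,i)$, where $S$ is a $k$-subset of $\{1,\dots,2k\}$ and $1\le i\le m$. We join $(S,i)$ and $(S',i')$ if $S\cap S'\ne\emptyset$ or $i=i'$. The light vertices form the teams $\{(S,i),(\bar S,i)\}$, where $\bar S$ is the complement of $S$. In addition, $X$ contains teams $Z_1,\dots,Z_{2k}$ of $3\ell$ vertices each, and $(S,i)$ is joined to all of $Z_j$ for $j\in S$.

Put $h=\lceil(6k+1)\ell/\xi\rceil$ and $D=\lfloor(1+\pi)(h+2\ell)\rfloor$. The members of a team have equally many neighbors in $X$. We can thus choose the petal sizes so that every vertex of $X$ has degree $D$. These sizes are $(\pi+O(\xi))h$, as required.

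Consider two vertices in different teams whose closed neighborhoods share $a$ vertices. If they are adjacent, they share $C$ and some $Z_j$, so $a\ge h+3\ell$. Otherwise they share only $C$ and light vertices, so $a\le h+\ell$. Their similarity $a/(2D-a)$ equals $\theta$ at $a=D/(1+\pi)$, which is within $1$ of $h+2\ell$. Hence it lies on the correct side of $\theta$, by at least $(\ell-1)/(2D)=\Omega(1/k)$. The graph is therefore $(c_\theta/k)$-rigid.

For each complementary pair $\{S,\bar S\}$, choose one of its $m$ teams. The union of the chosen teams is a maximal clique among the light vertices. This gives $m^{\binom{2k}{k}/2}$ maximal cliques, while $n=O(m^2)$ for fixed $k$. \qed
\end{proof}

Since tolerant rounds cannot change these graphs, Theorem~\ref{sharp} limits every algorithm that uses only such rounds. In particular, Theorem~\ref{half} has no analogue for $\theta<1/2$ and small $\gamma$.

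\section{Discussion}

Uno et al.\ distinguish polishing from sparsification partly by its repetition. Property~\ref{one} and Theorem~\ref{two} give a reason for repeating. One round compares arbitrary sets, and its output can be complicated. The second round compares neighborhoods that were themselves defined by similarity, and these have few shapes locally.

The synthetic experiments of~\cite{uno} use thresholds from $0.07$ to $0.3$, all below $\sqrt2-1$. In that range even a rigid graph can have $n^{2^{\Omega(1/\gamma)}}$ maximal cliques, although it is a union of communities of total size $O(n)$. This suggests reporting the communities when the threshold is small.

Our results have clear limits. The constants we obtain are at least exponential in $1/\gamma$, and we have run no experiments. We prove that the algorithms reach a graph with the stated structure, and not that they reach a fixed point. We do not know whether the degree condition in Corollary~\ref{unweighted}(b) is needed, or whether the $O(n^2)$ rounds in Theorem~\ref{half} can be reduced. For $\theta<1/2$, it also remains open whether tolerant rounds can bring every graph to one with polynomially many maximal cliques.

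\section{Conclusion}

Exact Jaccard polishing can leave $2^{\Omega(\sqrt n)}$ maximal cliques at every threshold. With any fixed tolerance, one weighted round and one further round reduce every graph to communities of linear total size. For $\theta\ge1/2$, unweighted tolerant rounds bound the number of maximal cliques through every vertex. For rigid fixed points, the worst-case behavior changes at exactly $\sqrt2-1$ and $1/2$. It would be interesting to find the corresponding thresholds for other similarity measures and for bi-clustering.

\end{document}
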